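# The Bias Cost of Approaching the Efficiency Bound for Average Treatment Effects Under Lipschitz Smoothness in Two Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation and inference on the average treatment effect, conditional on treatments and covariates, when the regression function is Lipschitz in two continuous covariates. Errors are normal with known variances. The covariate density on the unit square, the treatment probabilities and the variances are bounded away from zero and infinity. As $n\to\infty$ and then $\varepsilon\to0$, the smallest worst-case bias among all estimators whose variance exceeds the semiparametric bound by at most $\varepsilon/n$ is asymptotic to $C\kappa S\sqrt{\log(1/\varepsilon)/n}$. Here $C$ is the Lipschitz constant, $S$ is an explicit functional of the design, and $\kappa$ is determined by the norm on the covariates through a Monge–Ampère equation. Subclassification attains this bound. For small $C$, we also find the leading term by which minimax mean squared error and confidence interval length exceed their semiparametric benchmarks. The main step identifies the constant in the Ajtai–Komlós–Tusnády matching theorem.

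## 1 Introduction

Estimators of the average treatment effect under unconfoundedness are usually compared with the semiparametric efficiency bound (Hahn, 1998). That comparison presumes that bias is negligible. Armstrong and Kolesár (2021), henceforth AK, drop this presumption. They condition on the treatments and covariates, restrict the regression function to a class such as a Lipschitz ball, and compute the linear estimators and confidence intervals (CIs) that best trade worst-case bias against variance.

Under Lipschitz smoothness, the large-sample form of this tradeoff depends on the number $p$ of continuous covariates. For $p>2$, AK show that bias dominates and that, given enough overlap, matching with a single match is asymptotically optimal. For $p=1$, bounded Lipschitz classes are Donsker. Hirshberg and Wager (2021) and Kong (2025) then give conditions under which minimax weights, respectively with and without a regression adjustment, are efficient and have negligible bias.

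Neither theory covers $p=2$. There, AK's lower bound has order $n^{-1/2}$ with an unspecified constant. It does not say whether the efficiency bound can be reached, or by how much it must be missed.

In this paper, we answer these questions in AK's conditional normal model, for designs with strong overlap and a density on the unit square bounded above and below. An estimator whose variance is within $\varepsilon/n$ of the bound must have worst-case bias at least
$$(1+o(1))\,C\kappa S\sqrt{\log(1/\varepsilon)/n}$$
as $n\to\infty$ and then $\varepsilon\to0$. This covers nonlinear estimators, and a linear estimator attains it, constant included. We also show that for small $C$, minimax mean squared error (MSE) exceeds the bound by about $2\kappa^2S^2C^2\log(1/C)/n$, and we give the corresponding expansions for CIs. These results describe how much AK's optimal procedures lose relative to the semiparametric benchmark, and show that no other procedure can reduce the leading term of that loss.

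The difficulty lies in the constant $\kappa$. Worst-case Lipschitz bias is a transportation distance (see Kallus, 2020). Ajtai, Komlós and Tusnády (1984) showed that optimally matching two uniform samples of size $m$ in the square costs order $\sqrt{m\log m}$. For squared Euclidean distance, the exact constant was predicted by Caracciolo et al. (2014) and established by Ambrosio, Stra and Trevisan (2019), using a linear Poisson equation. We need the distance itself, for which Talagrand (2014, Chapter 4) poses the existence of a limiting constant as a research problem. We prove that it exists for every norm, and identify it. We are not aware of an earlier proof.

Our argument solves an anisotropic Poisson equation at each scale, with coefficients chosen by stochastic control. Several ingredients come from earlier work. Building a test function scale by scale, and stopping where its slope is large, goes back to Ajtai, Komlós and Tusnády. Comparing two boundary conditions is standard in random matching (Barthe and Bordenave, 2013). Scale-by-scale homogenization has been used in other logarithmically divergent problems (Chatzigeorgiou et al., 2022). The statistical lower bounds follow the subfamily arguments of Donoho (1994) and Low (1995).

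Section 2 gives the setup and main results. Section 3 states the matching result and explains its constant. Proofs are in the appendices.

## 2 Setup and main results

### 2.1 Setup

We observe covariates $X_i\in[0,1]^2$, treatments $D_i\in\{0,1\}$ and outcomes
$$Y_i=f(X_i,D_i)+u_i,\qquad i=1,\dots,n.$$
Conditional on the design $\{X_i,D_i\}_{i=1}^n$, the errors are independent $N(0,\sigma^2(X_i,D_i))$, with $\sigma^2$ known. Under unconfoundedness, the conditional average treatment effect is
$$Lf=\frac1n\sum_{i=1}^n[f(X_i,1)-f(X_i,0)].$$
Fix any norm $\|\cdot\|_{\mathcal X}$ on $\mathbb R^2$. The parameter space $\mathcal F(C)$ consists of all $f$ such that $f(\cdot,0)$ and $f(\cdot,1)$ are $C$-Lipschitz in this norm. Bias, variance, MSE and coverage are conditional on the design, and worst cases are taken over $\mathcal F(C)$.

**Assumption 2.1.** The pairs $(X_i,D_i)$ are i.i.d., with covariate density $\rho$ and propensity score $e$. The functions $\rho$, $e$, $1-e$ and $\sigma^2(\cdot,d)$ are bounded away from zero and infinity on $[0,1]^2$.

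These functions need only be measurable. Define
$$V=E\left[\frac{\sigma^2(X_i,1)}{e(X_i)}+\frac{\sigma^2(X_i,0)}{1-e(X_i)}\right],\qquad S=\int_{[0,1]^2}\sqrt{\frac{\rho(x)}{e(x)(1-e(x))}}\,dx.$$
The semiparametric benchmark for the variance is $V/n$. It is Hahn's bound without the term due to sampling variation in $Lf$.

Let $\mathcal K=\{p: p'x\le\|x\|_{\mathcal X}\text{ for all }x\}$ be the dual unit ball. On any compact convex set $\mathcal K\subset\mathbb R^2$ with nonempty interior, the problem
$$\det D^2U=U^{-2}\ \text{ in }\operatorname{int}\mathcal K,\qquad U=0\ \text{ on }\partial\mathcal K\tag{1}$$
has a unique concave solution that is continuous on $\mathcal K$, and positive and $C^\infty$ in its interior (Cheng and Yau, 1977; see Le, 2022, for this formulation, with $-U$ in place of $U$). Put
$$\kappa=\frac{U(0)}{2\sqrt\pi}.$$

Our limits are iterated. First $n\to\infty$, and then a second parameter $t$, which will be $\varepsilon$, $C$ or a cell size $M$, tends to its limit. We write $R_{n,t}=o_p(1)$ if $\lim_t\limsup_nP(|R_{n,t}|>\eta)=0$ for every $\eta>0$. We write $R_{n,t}=O_p(1)$ if $\limsup_t\limsup_nP(|R_{n,t}|>K)\to0$ as $K\to\infty$. These probabilities refer to the design.

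### 2.2 The bias–variance frontier

Let $B_n(\varepsilon)$ be the infimum of worst-case absolute bias over all estimators whose worst-case variance is at most $(V+\varepsilon)/n$.

**Theorem 2.1.** *Under Assumption 2.1, for every fixed $C>0$, as $n\to\infty$ and then $\varepsilon\to0$,*
$$\sqrt n\,B_n(\varepsilon)=(1+o_p(1))\,C\kappa S\sqrt{\log(1/\varepsilon)}.$$
*The same holds if only linear estimators are allowed.*

In particular, if $n$ times an estimator's worst-case variance converges to $V$ in probability, then $\sqrt n$ times its worst-case bias diverges in probability.

The bound is attained by a form of subclassification (Cochran, 1968). Given $M$, divide the unit square into $J^2$ equal squares, where $J=\lceil\sqrt{n/(2M)}\rceil$, and halve them along parallel diagonals. Call the resulting triangles cells. Impute each unit's missing outcome by the mean outcome of the oppositely treated units in its cell. If there are none, use the nearest oppositely treated unit in Euclidean distance. Let $\hat L_M$ be the average of the resulting treated-minus-control differences. The proof takes $M=\varepsilon^{-1}\log(1/\varepsilon)$.

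**Remark 2.1 (Role of the norm).** Replacing $\|x\|_{\mathcal X}$ by $\|Ax\|_{\mathcal X}$ multiplies $\kappa$ by $|\det A|^{1/2}$, by a change of variables in (1). For the weighted $\ell_q$ norms used by AK, the two weights therefore enter only through their product. Moreover, $\hat L_M$ does not depend on the norm, so it attains the leading term for every norm. By contrast, AK's optimality result for matching requires matching on the correct norm.

For the Euclidean norm, (1) becomes $U^2U'U''=r$ with $U'(0)=U(1)=0$. Numerical integration gives $U(0)\approx0.85$ and $\kappa\approx0.24$.

### 2.3 Optimal estimators and CIs

Fix $\alpha\in(0,1)$, and let $z_u$ denote the $u$-quantile of the standard normal distribution. We consider three criteria:

- $R_n$ is the minimax MSE over all estimators.
- $\chi_n$ is the smallest half-length of a $1-\alpha$ CI whose length depends only on the design. Its center may be any estimator.
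- $q_n$ is the minimax $\beta$-quantile of the excess length $Lf-\hat c$ over all $1-\alpha$ CIs $[\hat c,\infty)$, where $\delta=z_{1-\alpha}+z_\beta>0$.

**Theorem 2.2.** *Under Assumption 2.1, as $n\to\infty$ and then $C\to0$,*
$$\begin{aligned}
nR_n&=V+(2+o_p(1))\,\kappa^2S^2C^2\log(1/C),\\
n\chi_n^2/z_{1-\alpha/2}^2&=V+(2+o_p(1))\,\kappa^2S^2C^2\log(1/C),\\
\sqrt n\,q_n&=\delta\sqrt V+(2+o_p(1))\,\kappa SC\sqrt{\log(1/C)}.
\end{aligned}$$
*AK's optimal linear estimator and CIs satisfy the same expansions.*

All three criteria are nondecreasing in $C$. Hence the normalized gap to the semiparametric benchmark is bounded away from zero in probability for every fixed $C>0$.

**Remark 2.2 (Scope).** The theorems give leading terms as $\varepsilon\to0$ or $C\to0$. They do not evaluate the limits at fixed $\varepsilon$ or $C$, and the logarithmic terms may dominate only slowly. They also do not address criteria that average over the design before taking the worst case over $f$.

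## 3 Worst-case imbalance within a cell

Let $\Delta$ be a right isosceles triangle of area one, with legs parallel to the axes and hypotenuse parallel to the diagonals used above.

**Theorem 3.1.** *Let $\Omega$ be $\Delta$ or the unit square, and let $X_1,\dots,X_m$ be i.i.d. uniform on $\Omega$. Let the nonrandom numbers $\zeta_i$ satisfy $\sum_i\zeta_i=0$, $\sum_i\zeta_i^2=m$ and $|\zeta_i|\le B$. Let $Z$ be the supremum of $\sum_i\zeta_ig(X_i)$ over 1-Lipschitz functions $g$, and let $Z^0$ be the supremum over those that vanish on $\partial\Omega$. For fixed $B$, uniformly in $\zeta$ as $m\to\infty$,*
$$\frac{EZ}{\sqrt{m\log m}}\to\kappa,\qquad \frac{EZ^0}{\sqrt{m\log m}}\to\kappa.$$

Take $\zeta_i=\pm1$ and apply Kantorovich duality. The expected cost of optimally matching two independent uniform samples of size $m$ in the unit square is then asymptotic to $U(0)\sqrt{m\log m/(2\pi)}$.

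The following heuristic explains (1). Build $g$ from coarse scales to fine scales. Its gradient at a random point is a martingale $p$ that must stay in $\mathcal K$. Write the attainable payoff as $\sqrt t\,U(p)$, where $t$ is the fraction of logarithmic scales remaining.

Changing the gradient incurs a quadratic cost with matrix $A=-\sqrt t\,D^2U(p)$. The best perturbation at a given scale therefore solves a Poisson equation with coefficient $A$. By Weyl's law, its normalized net gain per unit of $t$ is $1/(2\sqrt{\det A})$. Equating this to $\partial_t(\sqrt t\,U)$ gives (1). Appendix A makes this construction rigorous, and obtains the matching upper bound from the Legendre transform of $U$.

## Appendix A: Proof of Theorem 3.1

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(\Delta)$. Constants $K$ may depend on the norm, $B$, a compact set of matrices $\mathcal A$ and a tolerance $\eta$. Constants $K_\Lambda$ may also depend on the integer $\Lambda$ introduced below. None depends on $m$ or $\zeta$.

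### A.1 Properties of $U$

By uniqueness, $U$ is even. It is therefore maximized at $0$. Concavity and (1) make $D^2U$ negative definite.

We use the following comparison principle. Let $v$ be continuous on a convex body $\mathcal K_1\subseteq\mathcal K$ and zero on its boundary. Suppose that in the interior it is positive and $C^2$, with $\det D^2v\le v^{-2}$. Then $v\le U$. Indeed, at a positive maximum of $v-U$ we would have $D^2v\preceq D^2U\prec0$, giving $\det D^2v\ge U^{-2}>v^{-2}$.

On the unit disc, $v(p)=\sqrt{2/3}\,(1-|p|^2)^{3/4}$ satisfies $v^2\det D^2v=1-|p|^2/2$. Hence, on any disc in $\mathcal K$ with center $p_0$ and radius $r$,
$$U(p)\ge\sqrt{2/3}\;r\,(1-|p-p_0|^2/r^2)^{3/4}.\tag{2}$$

### A.2 One subdivision

Divide $\Delta$ into $\Lambda^2$ translates of $\pm\Delta/\Lambda$. Let $\Pi$ be the operator that averages over these small triangles. Let $H$ be the space of functions that are constant on each of them and integrate to zero, and let $(h_b)$ be an orthonormal basis of $H$. Put $\ell=(\log\Lambda)/(2\pi)$.

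**Lemma A.1.** *Let $\mathcal A$ be a compact set of positive definite matrices. There is a sequence $\epsilon_\Lambda\to0$ and, for each $A\in\mathcal A$, there are linear maps $j_A$ and $\varphi_A$ on $H$ with the following properties.*

*(i) The vector field $j_Ah$ satisfies $\int\nabla\psi'j_Ah=\int\psi h$ for all $\psi\in H^1(\Delta)$. Moreover,*
$$\sum_b\int(j_Ah_b)'A^{-1}(j_Ah_b)\le\frac{(1+\epsilon_\Lambda)\ell}{\sqrt{\det A}},\qquad\sum_b\|(I-\Pi)j_Ah_b\|_2^2\le K.$$

*(ii) The function $\varphi=\varphi_Ah$ is continuous, affine on each small triangle and zero on $\partial\Delta$. It satisfies $\int\varphi=0$ and $\int\nabla\varphi'A\nabla\varphi=\int h\varphi$. Moreover,*
$$\sum_b\int h_b\,\varphi_Ah_b\ge\frac{(1-\epsilon_\Lambda)\ell}{\sqrt{\det A}}.$$

*Proof.* We use three classical facts.

- The $k$th positive Dirichlet or Neumann eigenvalue of the Laplacian on a triangle $T$ is asymptotic to $4\pi k/\operatorname{area}(T)$ (Weyl's law; Courant and Hilbert, 1953, Chapter VI).
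- On a bounded convex domain, a solution $\psi$ of Poisson's equation with right side $h\in L^2$ and homogeneous Dirichlet or Neumann conditions lies in $H^2$, and $\|D^2\psi\|_{L^2}\le\|h\|_{L^2}$ (Grisvard, 1985, Chapter 3).
- The piecewise affine interpolant of $\psi\in H^2(\Delta)$ on our subdivision has $L^2$ gradient error at most $K\Lambda^{-1}\|D^2\psi\|_2$ (Ciarlet, 1978, Chapter 3).

A linear change of variables turns $-\operatorname{div}A\nabla$ on $\Delta$ into the Laplacian on a triangle of area $(\det A)^{-1/2}$. For either boundary condition, its positive eigenvalues therefore satisfy
$$\sum_{k\le\Lambda^2}\lambda_k^{-1}=(1+o(1))\,\ell/\sqrt{\det A}.\tag{3}$$
This is uniform on $\mathcal A$, because the eigenvalues are monotone and homogeneous in $A$, so that a finite net of matrices suffices. The same change of variables gives $\|D^2\psi\|_2\le K\|h\|_2$ for solutions of $-\operatorname{div}A\nabla\psi=h$.

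For (i), let $\psi$ be the mean-zero Neumann solution and set $j_Ah=A\nabla\psi$. The first sum is the trace of the inverse Neumann operator compressed to $H$. Since $\dim H<\Lambda^2$, it is at most the sum in (3). Poincaré's inequality on the small triangles gives $\|(I-\Pi)j_Ah_b\|_2\le K/\Lambda$, which bounds the second sum.

For (ii), let $G$ be the inverse Dirichlet operator, with orthonormal eigenfunctions $\psi_k$. Poincaré's inequality gives $\|(I-\Pi)\psi_k\|_2^2\le K\lambda_k/\Lambda^2$. Therefore
$$\sum_b\int h_bGh_b=\sum_k\frac{1-\|(I-\Pi)\psi_k\|_2^2-(\int\psi_k)^2}{\lambda_k}\ge\sum_{k\le\Lambda^2}\lambda_k^{-1}-K.$$

Using the energy inner product $\int\nabla\psi'A\nabla\tilde\psi$, project $Gh$ onto the continuous piecewise affine functions that vanish on $\partial\Delta$. By the interpolation bound, this loses at most $K/\Lambda^2$ of energy for each $h_b$.

Project further onto the subspace with integral zero, and call the result $\varphi_Ah$. If $\varphi_0$ is the normal to that subspace with unit energy, the further loss totals $\sum_b(\int h_b\varphi_0)^2\le\|\varphi_0\|_2^2\le K$. The projection property shows that the energy of $\varphi_Ah$ equals $\int h\,\varphi_Ah$. Now (3) gives the claim. ∎

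### A.3 Decomposition by scale

Fix $\Lambda$, and set
$$N=\left\lfloor\frac{\log m}{2\log\Lambda}\right\rfloor,\qquad\nu^2=N\ell,\qquad\xi=m^{-1/2}\sum_i\zeta_i\delta_{X_i}.$$
For every $\Lambda$, we have $\nu^2\sim(\log m)/(4\pi)$ as $m\to\infty$.

The cells of level $0$ are $\Delta$ itself or the two halves of the square. Subdividing each cell as in A.2 gives the next level. A cell of level $k$ has the form $Q=\{x_Q\pm r_ky:y\in\Delta\}$, where $r_k=r_0\Lambda^{-k}$ and $r_0\in\{1,2^{-1/2}\}$. Below, $\pm$ denotes the orientation of $Q$.

Let $\xi_k$ be the function equal to $\xi(Q)/r_k^2$ on each such cell. In the coordinate $y$, the difference $\xi_{k+1}-\xi_k$ equals $h_Q/r_k$, where $h_Q\in H$ is determined by
$$\int h_Q\psi=(mr_k^2)^{-1/2}\sum_{i:X_i\in Q}\zeta_i\psi(y_i),\qquad\psi\in H.\tag{4}$$

Given the level-$k$ cells of all the observations, the coordinates $y_i$ are independent and uniform. Thus $h_Q$ has conditional mean zero and covariance $s_Q^2I$, where $s_Q^2=(mr_k^2)^{-1}\sum_{X_i\in Q}\zeta_i^2$. Unconditionally, both $s_Q^2$ and (4) are sums of independent bounded terms. Since $mr_k^2\ge\Lambda^{2(N-k)}/2$, for $k<N$ we obtain
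$$Es_Q^2=1,\qquad E|s_Q^2-1|\le K\Lambda^{k-N},\qquad E\|h_Q\|_2^4\le K_\Lambda.\tag{5}$$

Let $x$ be an additional independent uniform point of $\Omega$. Let $\mathcal G_k$ be generated by the level-$k$ cells of $x,X_1,\dots,X_m$. At level $k$, write $h_k$ and $s_k$ for the quantities attached to the cell containing $x$, and $y$ for the coordinate of $x$. Given $\mathcal G_k$, the point $y$ is uniform and independent of $h_k$.

Finally, fix a small $\eta>0$ and put $t_k=1+\eta-k/N$.

### A.4 Lower bound on $EZ^0$

We construct $g$ by adding a function on each cell of levels $0,\dots,N-1$. The sum of the functions added before level $k$ will be affine on each level-$k$ cell. Let $p_k$ be its gradient at $x$, so that $p_0=0$.

Call a level-$k$ cell active if $U(p_k)>\eta$ on it, and in that case put $A_k=-\sqrt{t_k}\,D^2U(p_k)$. These matrices lie in a compact set $\mathcal A$ that does not depend on $\Lambda$. By (1),
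$$(\det A_k)^{-1/2}=U(p_k)/\sqrt{t_k}.\tag{6}$$
On an active cell with $\|h_Q\|_2\le N^{1/4}$, add $\nu^{-1}r_k(\varphi_{A_k}h_Q)(y)$. On other cells, add nothing.

Each addition changes the gradient by at most $K_\Lambda N^{-1/4}$. For large $m$, all gradients therefore stay in the compact convex set $\{U\ge\eta/2\}\subset\mathcal K$. The final $g$ is continuous, 1-Lipschitz and zero on $\partial\Omega$.

Let $\Gamma_k=\nu^{-2}\int h_k\varphi_{A_k}h_k$ if a function is added on the level-$k$ cell containing $x$, and let $\Gamma_k=0$ otherwise. A function added at level $k$ depends only on the level-$(k+1)$ cells of the observations. Its expected integral against $\xi$ thus equals its expected integral against $\xi_{k+1}$. Its integral against $\xi_k$ is zero. Consequently,
$$\frac{EZ^0}{\nu\sqrt m}\ge\frac1\nu E\int g\,d\xi=\sum_{k<N}E\Gamma_k.\tag{7}$$

Put $v_k=p_{k+1}-p_k$. On an active cell, the average of $v_k$ over $y$ is zero, and the average of $v_k'A_kv_k$ is $\Gamma_k$. Also, $E|v_k|^3\le K_\Lambda N^{-3/2}$ by (5). Writing $\Psi_k=\sqrt{t_k}\,U(p_k)$, Taylor's theorem gives
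$$E[\Psi_{k+1}-\Psi_k+\Gamma_k;\text{ active}]\ge\frac12E\left[\Gamma_k-\frac{U(p_k)}{N\sqrt{t_k}};\text{ active}\right]-K_\Lambda N^{-3/2}.\tag{8}$$

Without the restriction $\|h_k\|_2\le N^{1/4}$, Lemma A.1(ii) and (6) would bound the conditional mean of $\Gamma_k$ on an active cell from below by $(1-\epsilon_\Lambda)s_k^2U(p_k)/(N\sqrt{t_k})$. By the fourth moment bound in (5), the restriction costs at most $K_\Lambda N^{-3/2}$ in expectation. So the right side of (8) is at least
$$-K(\epsilon_\Lambda+\Lambda^{k-N})/N-K_\Lambda N^{-3/2}.$$

On inactive cells, $\Psi_k$ decreases by at most $\eta(\sqrt{t_k}-\sqrt{t_{k+1}})$. These decreases sum to at most $\eta$. Since $\Psi_0\ge U(0)$ and $\Psi_N\le\sqrt\eta\,U(0)$, summing over $k$ yields
$$\sum_{k<N}E\Gamma_k\ge(1-\sqrt\eta)U(0)-\eta-K\epsilon_\Lambda-o(1).$$
Let $m\to\infty$, then $\Lambda\to\infty$, and then $\eta\to0$. By (7), $\liminf EZ^0/\sqrt{m\log m}\ge\kappa$.

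### A.5 Upper bound on $EZ$

**Reduction to a smooth norm.** Average the norm over small rotations using a smooth kernel, add a small multiple of the Euclidean norm, and rescale. For any $\gamma>0$, this produces a norm that is smooth away from zero and whose dual ball $\mathcal K'$ satisfies $\mathcal K\subseteq\mathcal K'\subseteq(1+\gamma)\mathcal K$. The set $\mathcal K'$ is a union of discs of a fixed radius.

The replacement can only increase $Z$. By comparison and scaling, it increases $U(0)$ by a factor of at most $1+\gamma$. We may therefore assume that the original norm has these properties.

**The dual value function.** For $t>0$, define
$$W(q,t)=\max_{p\in\mathcal K}\{p'q+\sqrt t\,U(p)\}.$$
By (2), $U$ has infinite inward slope at every boundary point, so the maximizer $p$ is interior. It is unique, and it is smooth in $(q,t)$ by the implicit function theorem. We have $D_q^2W=(-\sqrt t\,D^2U(p))^{-1}$ and $\partial_tW=U(p)/(2\sqrt t)$. Hence
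$$\partial_tW=\tfrac12\sqrt{\det D_q^2W},\qquad W(q,t)\ge\|q\|_{\mathcal X},\qquad W(0,t)=\sqrt t\,U(0).\tag{9}$$

**Construction of a flow.** Start from $q_0=0$, and define
$$v_k=\pm\nu^{-1}(\Pi j_{A_k}h_k)(y),\qquad\tilde v_k=\pm\nu^{-1}((I-\Pi)j_{A_k}h_k)(y),\qquad q_{k+1}=q_k+v_k.$$
Let $\tau$ be the first $k$ with $|q_k|>1/\eta$, or $N$ if there is none. Choose $A_k=(D_q^2W(q_k,t_k))^{-1}$ for $k<\tau$, and $A_k=I$ afterwards.

Both $q_k$ and $A_k$ are $\mathcal G_k$-measurable, so as functions of $x$ they are constant on level-$k$ cells. The matrices again lie in a compact set that does not depend on $\Lambda$.

Apply Lemma A.1(i) on every cell. For each 1-Lipschitz $g$, we have $\nabla g\in\mathcal K$ almost everywhere, and so
$$\frac1\nu\int g(\xi_N-\xi_0)=\int\nabla g'\Big(q_N+\sum_k\tilde v_k\Big)dx\le\int\Big\|q_N+\sum_k\tilde v_k\Big\|_{\mathcal X}dx.$$

Replacing $\xi_N$ by $\xi$ changes $\int g\,\xi_N$ by at most $K\sqrt m\,r_N\le K\Lambda$. The function $\xi_0$ integrates to zero and satisfies $E\int|\xi_0|\le1$.

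For fixed $x$, the $\tilde v_k$ are martingale differences. Lemma A.1(i) and (5) therefore give $E|\sum_k\tilde v_k|^2\le KN/\nu^2=K/\ell$. Combining these bounds,
$$\frac{EZ}{\nu\sqrt m}\le E\|q_N\|_{\mathcal X}+K\ell^{-1/2}+o(1).\tag{10}$$

**Cost of the flow.** Lemma A.1(i), Jensen's inequality for $\Pi$, and (5) give
$$E[v_k\mid\mathcal G_k]=0,\qquad E[v_k'A_k^{-1}v_k\mid\mathcal G_k]\le\frac{(1+\epsilon_\Lambda)s_k^2}{N\sqrt{\det A_k}},\qquad E|v_k|^3\le K_\Lambda N^{-3/2}.\tag{11}$$
For $k<\tau$, Taylor's theorem and (9) give
$$W(q_{k+1},t_{k+1})-W(q_k,t_k)\le\nabla_qW'v_k+\frac12v_k'A_k^{-1}v_k-\frac1{2N\sqrt{\det A_k}}+K(|v_k|^3+N^{-3/2}).$$
The remainder bound also holds for $|v_k|>1$, because $W$ grows linearly. Taking expectations and summing, using (5) and (11), we obtain
$$E\|q_\tau\|_{\mathcal X}\le EW(q_\tau,t_\tau)\le\sqrt{1+\eta}\,U(0)+K\epsilon_\Lambda+o(1).$$

It remains to bound the cost after $\tau$. Smoothness and homogeneity of the norm give
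$$\|q+v\|_{\mathcal X}\le\|q\|_{\mathcal X}+(\nabla\|q\|_{\mathcal X})'v+K_0|v|^2/|q|\qquad(q\ne0),$$
where $K_0$ depends only on the norm. By (11), $q_N-q_\tau$ has mean zero given $\mathcal G_\tau$, and $E|q_N-q_\tau|^2\le1+\epsilon_\Lambda$. Since $|q_\tau|>1/\eta$ whenever $\tau<N$,
$$E\|q_N\|_{\mathcal X}\le E\|q_\tau\|_{\mathcal X}+K_0\eta(1+\epsilon_\Lambda).$$

Substitute into (10), and let $m\to\infty$, then $\Lambda\to\infty$, and then $\eta\to0$. This gives $\limsup EZ/\sqrt{m\log m}\le\kappa$. As $Z^0\le Z$, Theorem 3.1 follows. ∎

## Appendix B: Proofs for Section 2

Here the constants $K,c>0$ depend only on the norm and the bounds in Assumption 2.1. Define
$$w(x,d)=\frac d{e(x)}-\frac{1-d}{1-e(x)},\qquad f^*=\sigma^2w.$$
A subscript $i$ denotes evaluation at $(X_i,D_i)$. Let $\langle f,g\rangle=\sum_if_ig_i/\sigma_i^2$, with associated seminorm $\|f\|$.

By mollification, choose nonrandom, uniformly bounded functions $f^*_n\in\mathcal F(n^{1/8})$ with $f_n^*(\cdot,d)\to f^*(\cdot,d)$ in $L^2$. Both $Lf_n^*$ and $\|f_n^*\|^2/n$ converge to $V$ in probability.

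### B.1 The subclassification estimator

**Lemma B.1.** *As $n\to\infty$ and then $M\to\infty$, the following hold.*

*(i) The worst-case bias of $\hat L_M$ over $\mathcal F(1)$ is at most $(\kappa S+o_p(1))\sqrt{(\log M)/n}$.*

*(ii) $n\operatorname{var}(\hat L_M)=V+O_p(1/M)$.*

*(iii) There is a design-dependent $g\in\mathcal F(1)$ with $\|g\|^2\le KM$ and*
$$\sqrt n\Big(Lg-\frac1n\sum_iw_ig_i\Big)=(\kappa S+o_p(1))\sqrt{\log M}.$$

*Proof.* The cells have area $a$, where $na\le M$ and $na\to M$. Let $m_Q$ count the units in cell $Q$, and let $m_{Qd}$ count those with treatment $d$. Write $\rho_Q=P(X_i\in Q)/a$ and $e_Q=P(D_i=1\mid X_i\in Q)$. As functions on the square, these converge to $\rho$ and $e$ in $L^2$ as $n\to\infty$.

If $m_{Qd}>0$, define $\zeta_{id}=1-\mathbb 1\{D_i=d\}m_Q/m_{Qd}$ for the units in $Q$. Within the cell,
$$\sum_i\zeta_{id}=0,\qquad\sum_i\zeta_{id}^2=\frac{m_Qm_{Q,1-d}}{m_{Qd}},\qquad\sum_i|\zeta_{id}|\le2m_Q.$$
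Let $Z_{Qd}$ and $Z^0_{Qd}$ be the two suprema of Theorem 3.1, taken on $Q$ with these coefficients. Set both to zero if $m_{Qd}=0$. Each is at most $K\sqrt a\,m_Q$.

*Step 1: total imbalance.* We claim that
$$n^{-1/2}\sum_{Q,d}Z_{Qd}=(\kappa S+o_p(1))\sqrt{\log M},\tag{12}$$
and that the same holds for $Z^0_{Qd}$.

Independently across units, couple $X_i$ with a point $X_i'$ in the same cell that is uniform given the cell and $D_i$. Cell averages of $\rho e$ and $\rho(1-e)$ converge in $L^1$, so we can arrange that $P(X_i\ne X_i')\to0$. Substituting $X_i'$ changes the left side of (12) by at most
$$K\sqrt M\,n^{-1}\sum_im_{Q(i)}\mathbb 1\{X_i\ne X_i'\}.$$
For fixed $M$, its expectation tends to zero by the Cauchy–Schwarz inequality.

After this substitution, condition on all cell memberships and treatments. Different cells are then independent. The conditional variance of the left side of (12) is at most $Ka\sum_Qm_Q^2/n$, which tends to zero in probability. It remains to find the conditional mean.

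Call $Q$ typical if both $m_{Qd}$ are within a factor $1\pm M^{-1/4}$ of their expectations. By Chernoff's inequality, a cell is atypical with probability at most $Ke^{-c\sqrt M}$. The expected total area of atypical cells, and their expected contribution to (12), therefore vanish as $M\to\infty$.

On typical cells, the normalized coefficients are uniformly bounded. After rescaling, Theorem 3.1 gives the conditional mean of $n^{-1/2}(Z_{Q0}+Z_{Q1})$ as
$$(\kappa+o(1))\,a\sqrt{\frac{\rho_Q\log M}{e_Q(1-e_Q)}},$$
uniformly over these cells. Summing proves (12). The argument for $Z^0_{Qd}$ is identical.

*Step 2: weights.* For a unit in $Q$, let $k_i^0=(2D_i-1)m_Q/(nm_{QD_i})$. When $m_{Q1}>0$,
$$\sum_{i\in Q:D_i=1}(nk_i^0-1/e_Q)^2=\frac{(m_Qe_Q-m_{Q1})^2}{e_Q^2m_{Q1}}.$$
Given $m_Q$, the count $m_{Q1}$ is binomial. Splitting according to whether $m_{Q1}\ge m_Qe_Q/2$ bounds the conditional expectation by $K(1+m_Q^2e^{-cm_Q})$, which is bounded by a constant. Controls are handled in the same way. There are $1/a$ cells, so
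$$\limsup_nE\,\frac1n\sum_i(nk_i^0-w_i)^2\le K/M.\tag{13}$$

Call a unit isolated if its cell has no oppositely treated unit. This has probability at most $e^{-cM}$ for large $n$. Let $T_j$ count the isolated units matched to $j$. Then $\hat L_M=\sum_jk_jY_j$, with $k_j=k_j^0+(2D_j-1)T_j/n$.

Let $R_i$ be the Euclidean distance from $X_i$ to the nearest oppositely treated unit. Set $R_i=\sqrt2$ if there is none, an event whose probability tends to zero. Assumption 2.1 gives $P(\sqrt nR_i>t)\le e^{-ct^2}$.

Let $N_i$ count the units within distance $2R_i$ of $X_i$. Split according to the integer part of $\sqrt nR_i$ and apply Cauchy–Schwarz and the binomial fourth moment bound. This gives
$$EN_i^2\le K\sum_{t\ge1}t^4e^{-c(t-1)^2}\le K.$$
Two units with the same match are within $2\max(R_i,R_{i'})$ of each other. Hence $\sum_jT_j^2\le2\sum_{i\text{ isolated}}N_i$. Another application of Cauchy–Schwarz yields
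$$E\,\frac1n\sum_jT_j^2+E\,n^{-1/2}\sum_{i\text{ isolated}}R_i\le Ke^{-cM}.\tag{14}$$

*Step 3: conclusions.* The worst-case bias over $\mathcal F(1)$ is at most
$$\frac1n\sum_{Q,d}Z_{Qd}+\frac Kn\sum_{i\text{ isolated}}R_i.$$
So (12) and (14) prove (i). The bound $Z_{Qd}\le K\sqrt a\,m_Q$ also shows that this bias has order $n^{-1/2}$ in probability for each fixed $M$.

For (ii), put $b_i=nk_i-w_i$ and expand
$$n\operatorname{var}(\hat L_M)=\frac1n\sum_i\sigma_i^2w_i^2+\frac2n\sum_ib_if_i^*+\frac1n\sum_i\sigma_i^2b_i^2.$$
The first term converges to $V$. The last is $O_p(1/M)$ by (13) and (14).

The middle term tends to zero for every fixed $M$. To see this, use Cauchy–Schwarz to replace $f^*$ by $f_n^*$, and write
$$\frac1n\sum_ib_if^*_{n,i}=\Big(\sum_ik_if^*_{n,i}-Lf_n^*\Big)+\Big(Lf_n^*-\frac1n\sum_iw_if^*_{n,i}\Big).$$
The first bracket has order $n^{1/8-1/2}$ by the bias bound. The second is an average of independent, bounded, mean-zero variables.

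For (iii), let $g(\cdot,d)$ equal $2d-1$ times a maximizer of $Z^0_{Qd}$ on each cell, and let it be zero where $m_{Qd}=0$. The pieces vanish on cell boundaries, so $g\in\mathcal F(1)$ and $|g|\le K\sqrt a$. Thus $\|g\|^2\le KM$. Finally,
$$\sqrt n\Big(Lg-\frac1n\sum_iw_ig_i\Big)=n^{-1/2}\sum_{Q,d}Z^0_{Qd}+n^{-1/2}\sum_i(nk_i^0-w_i)g_i.$$
The last term is $O_p(1)$ by (13) and Cauchy–Schwarz. Step 1 completes the proof. ∎

### B.2 A two-parameter subfamily

Fix $C$ and $M$, and take $g$ from Lemma B.1. Define
$$f^{(1)}=f_n^*/\|f_n^*\|,\qquad f^{(2)}=C(1-n^{-1/8})\big(g-\langle g,f^{(1)}\rangle f^{(1)}\big).$$
The Lipschitz constant of $f^{(1)}$ has order at most $n^{-3/8}$ in probability. With probability tending to one, $\mathcal F(C)$ therefore contains all the functions
$$f_{\mu,\lambda}=\mu f^{(1)}+\lambda f^{(2)},\qquad|\mu|\le n^{1/8},\quad\lambda=\pm1.$$

Write $s=\sqrt n\,Lf^{(1)}$, $\Gamma=\sqrt n\,Lf^{(2)}$ and $\tau=\|f^{(2)}\|$. By orthogonality,
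$$\sqrt n\,Lf_{\mu,\lambda}=s\mu+\lambda\Gamma,\qquad\|f_{\mu,\lambda}\|^2=\mu^2+\tau^2.$$
Within this family, the data are equivalent to independent observations $Z_1\sim N(\mu,1)$ and $Z_2\sim N(\lambda\tau,1)$.

As $n\to\infty$, we have $s\to\sqrt V$ in probability. Since $\|g\|$ is bounded and $\|f_n^*-f^*\|/\sqrt n\to0$, we also have
$$s\langle g,f^{(1)}\rangle-n^{-1/2}\sum_iw_ig_i\to0$$
in probability. Lemma B.1(iii) now gives
$$\tau\le KC\sqrt M,\qquad\Gamma=C(\kappa S+o_p(1))\sqrt{\log M}.\tag{15}$$

### B.3 Proof of Theorem 2.1

For the upper bound, take $M=\varepsilon^{-1}\log(1/\varepsilon)$. By Lemma B.1(ii), $\hat L_M$ meets the variance constraint with probability tending to one in the iterated limit. Part (i) bounds its bias, and $\log M\sim\log(1/\varepsilon)$.

For the lower bound, let an estimator $T$ meet the variance constraint and have worst-case absolute bias $b$. Following Low (1995), apply the Cramér–Rao inequality along the segment from $-f$ to $f$:
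$$2Lf-2b\le E_fT-E_{-f}T\le2\|f\|\sqrt{(V+\varepsilon)/n}.$$

Take $M=1/\varepsilon$, and let $\bar\tau=KC\sqrt M$ be the bound in (15). Use $f=f_{\mu,1}$ with $\mu=\bar\tau\sqrt{V/\varepsilon}$, which does not depend on $n$. Then
$$\sqrt n\,b\ge\Gamma+s\mu-\sqrt{V+\varepsilon}\sqrt{\mu^2+\bar\tau^2}=\Gamma-KC+(s-\sqrt V)\mu.$$
The last term vanishes as $n\to\infty$, and (15) gives the result. ∎

### B.4 Proof of Theorem 2.2

**Upper bounds.** For MSE, apply Lemma B.1 with $M=C^{-2}$.

For two-sided CIs, use the same $M$. A linear estimator with worst-case bias $b$ and standard deviation $\mathrm{sd}$ yields a CI with half-length $\mathrm{sd}\cdot\operatorname{cv}_\alpha(b/\mathrm{sd})$, where $\operatorname{cv}_\alpha(t)$ is the $1-\alpha$ quantile of $|N(t,1)|$. The expansion $\operatorname{cv}_\alpha(t)^2=z_{1-\alpha/2}^2(1+t^2+O(t^4))$ gives the bound on $\chi_n$.

The corresponding one-sided CI has worst-case $\beta$-quantile of excess length $2b+\delta\,\mathrm{sd}$. Taking $M=1/C$ gives the bound on $q_n$.

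AK's procedures optimize each criterion over linear estimators, so they satisfy these upper bounds too.

**Lower bound on $R_n$.** Use the subfamily with $M=C^{-2}/\log(1/C)$. By (15),
$$\tau^2\le K/\log(1/C),\qquad\Gamma^2=(2+o_p(1))\kappa^2S^2C^2\log(1/C).$$
Give $\lambda$ the uniform prior. Its Bayes risk under squared error is
$$r=1-E\tanh^2(\tau Z_2)\ge1-\tau^2(1+\tau^2).$$
Independently, give $\mu$ the cosine-squared prior on $[-n^{1/8},n^{1/8}]$. By the van Trees inequality, its Bayes risk is at least $(1+\pi^2n^{-1/4})^{-1}$. The two posteriors are independent, so
$$nR_n\ge s^2(1+\pi^2n^{-1/4})^{-1}+r\Gamma^2.$$
This is the required bound.

**Lower bound on $\chi_n$.** Keep the same subfamily and prior for $\lambda$, but make $\mu$ uniform on $[-n^{1/8},n^{1/8}]$. Write $z=z_{1-\alpha/2}$ and fix $\eta\in(0,1)$. Consider any interval for $s\mu+\lambda\Gamma$ with half-length $\chi=z\sqrt{s^2+(1-\eta)\Gamma^2}$, and let $\psi(t)=P(|N(t,s^2)|\le\chi)$.

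The event $|Z_1|>n^{1/8}$ has marginal probability $O(n^{-1/8})$. On its complement, extend the integral over $\mu$ to the real line. This bounds the average coverage by
$$E\sup_tE[\psi(\lambda\Gamma-t)\mid Z_2]+O(n^{-1/8}).$$

Since $\psi$ is even and decreasing in $|t|$, the supremum can be restricted to $|t|\le|\Gamma|$. For $|u|\le2|\Gamma|$, Taylor's theorem gives
$$\psi(u)=1-\alpha+\frac{z\phi(z)}{s^2}\big[(1-\eta)\Gamma^2-u^2\big]+O(\Gamma^4),$$
where $\phi$ is the standard normal density. Average coverage is therefore at most
$$1-\alpha+\frac{z\phi(z)}{s^2}\Gamma^2(1-\eta-r)+O(\Gamma^4)+O(n^{-1/8}).$$
With probability tending to one in the iterated limit, this is below $1-\alpha$. Hence $\sqrt n\chi_n\ge\chi$, and $\eta$ was arbitrary.

**Lower bound on $q_n$.** When both treatment groups are nonempty, AK's Theorem A.1(i) gives
$$q_n=2\sup\{Lf:f\in\mathcal F(C),\ \|f\|\le\delta/2\}.$$
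Take $M=1/C$, so that $\tau^2\le KC$, and use $f_{\mu,1}$ with $\mu=\sqrt{\delta^2/4-\tau^2}$. Then $\sqrt n\,q_n\ge s\delta+2\Gamma-O_p(C)$, and (15) completes the proof. ∎
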